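# A Short Proof of Rapid Mixing for Stereographic MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milinanni, Farghly and Yang [2026] showed that the Stereographic and Sub-Cauchy Projection Samplers mix in polynomial time on smooth $\kappa$-concave targets. We give a short proof of all of their main mixing-time theorems. The target is conditioned on a Euclidean ball, where the required isoperimetric inequality follows from one application of the definition of $\kappa$-concavity. A single Taylor estimate treats both samplers, and a direct variance argument replaces $s$-conductance. The proof also gives stronger statements. For fixed $\kappa$, the bounds $\mathcal O(d^{2\beta+2})$ and $\mathcal O(d^{2\beta+1})$ at projection scale $d^\beta$ become $\mathcal O(d^3)$ and $\mathcal O(d^2)$, for every $\beta\ge1/2$.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods with local proposals have difficulty with heavy tails. For example, Random Walk Metropolis is not geometrically ergodic when the target decays polynomially [Jarner and Hansen, 2000]. The Stereographic Projection Sampler (SPS) of Yang et al. [2024] responds by transporting the target to a sphere and running the random walk there. The Sub-Cauchy Projection Sampler (SCPS) of Grazzi et al. [2026] lowers the center of projection from the north pole, at height $2$, to a height $l_o\in[1,2)$. Both samplers have a projection scale $R$ and a step size $h$. We treat SPS as the case $l_o=2$.

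For a kernel $\bar T$ on $\mathbb R^d$ with invariant distribution $\bar\pi$, write
$$
n_{\rm mix}(\varepsilon,\bar\pi_0)=\min\{n\ge0:\|\bar\pi_0\bar T^n-\bar\pi\|_{\rm TV}\le\varepsilon\}.
$$
The initial distribution $\bar\pi_0$ is *$M$-warm* if $\bar\pi_0\le M\bar\pi$ as measures.

Milinanni, Farghly and Yang [2026], cited below as [MFY], bounded $n_{\rm mix}$ by polynomials in $d$ for $\kappa$-concave targets. This class contains the log-concave and Student's $t$ distributions. Their proof starts from weighted inequalities of Bobkov and Ledoux, transfers them to the sphere, and estimates the $s$-conductance of the two-step chain. Their sharper bounds for radial targets also use a conformal change of metric, a curvature-dimension condition and a Buser-type inequality. **The purpose of this paper is to prove the same mixing bounds without any of these tools.**

**Main contributions.**

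1. For $-c_1/d\le\kappa\le0$, we reprove the $\mathcal O(d^2\log d)$ bound from polynomially warm starts, for both samplers at once. The step-size prefactor need not be small.
2. For fixed $\kappa\in[-1,0)$ and $R\asymp d^\beta$, the same argument gives $\mathcal O(d^3)$ for all $\beta\ge1/2$.
3. For radial targets satisfying the curvature condition of [MFY], an elementary computation in polar coordinates improves both bounds by a factor $d$.

| Target | $R$ | $h$ | [MFY] | This paper |
|---|---|---|---|---|
| $-c_1/d\le\kappa\le0$ | $\asymp\sqrt d$ | $\asymp d^{-1}$ | $d^2\log d$ | $d^2\log d$ |
| $\kappa$ fixed | $\asymp d^\beta$ | $\asymp d^{-(\beta+1)}$ | $d^{2\beta+2}$ | $d^3$ |
| $-c_1/d\le\kappa\le0$, curvature | $\asymp\sqrt d$ | $\asymp d^{-1}$ | $d\log d$ | $d\log d$ |
| $\kappa$ fixed, curvature | $\asymp d^\beta$ | $\asymp d^{-(\beta+1)}$ | $d^{2\beta+1}$ | $d^2$ |

*Table 1: Orders of the mixing-time upper bounds. In rows 2 and 4, [MFY] requires $\beta$ to exceed a $\kappa$-dependent threshold larger than $1/2$.*

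**Proof techniques.** Like [MFY], we combine isoperimetry, coupling and a tail bound, following Lovász and Simonovits [1993] and Dwivedi et al. [2019]. The main change is to apply isoperimetry to the target conditioned on a ball of radius $\mathcal O(\sqrt d)$. The closest precedent is Chandrasekaran et al. [2009], who analyzed the ball walk for heavy-tailed densities by truncation and a diameter inequality proved by localization. We obtain such an inequality from a finite-scale form of the Brunn–Minkowski argument of Bobkov [1999, 2007].

To pass from isoperimetry to mixing, we apply the level-set proof of Cheeger's inequality [Lawler and Sokal, 1988] directly to $\bar T\varphi$, for a test function $\varphi$. The outcome is a weak Poincaré inequality. Andrieu et al. [2023] derive inequalities of this kind through conductance. Andrieu and Power [2026] avoid conductance by using conditional variances, as we do, starting from a Poincaré inequality and a differentiable smoothing kernel.

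The coupling estimate uses two ideas of Andrieu et al. [2024]. The linear term in the log acceptance ratio is discarded by symmetry, and two Metropolis kernels are compared through the smaller of their acceptance functions. The overlap of the proposals is computed by the reflection argument of [MFY], which we include.

Apart from textbook facts and the invariance of the target under the samplers, we import one result: a tail estimate of Adamczak et al. [2012], stated in Section 4. It plays the same role in [MFY], and we need it only to let $M$ grow with $d$.

**Outline.** Section 2 states the results. Sections 3 and 4 describe the samplers and the targets. Section 5 states the ingredients of the proof, and Section 6 discusses what remains open. Appendix A contains the proofs, except for the radial inequality, which is proved in Appendix B.

**Notation.** All sets and functions are Borel. We write $|\cdot|$ for the Euclidean norm and $\mu(\varphi)=\int\varphi\,d\mu$. A measure and its density share a symbol. Asymptotic notation refers to $d\to\infty$, with constants that may depend on every quantity declared fixed.

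## 2 Main Results

Throughout, $\bar\pi$ has a positive $C^2$ density on $\mathbb R^d$. We fix $l_o\in[1,2]$, $c_R>0$, $c_h>0$ and $\varepsilon\in(0,1)$ arbitrarily, so each theorem covers both SPS and SCPS. Put
$$
G(s)=\sup_{|x|\le s}|\nabla\log\bar\pi(x)|,\qquad H(s)=\sup_{|x|\le s}\|\nabla^2\log\bar\pi(x)\|_{\rm op}.
$$
The sharper bounds use the condition
$$
\bar\pi(x)\propto e^{-f(|x|)},\quad\text{and}\quad q(r)=\frac{(R^2+r^2)f'(r)}{r}\ \text{ is non-decreasing on }(0,\infty).\tag{C}
$$
This is part of the curvature condition of [MFY]. They also require $q\ge0$ and either a thin-shell bound or a lower bound on $q-d$. We use neither requirement.

### 2.1 Moderately heavy-tailed targets

**Theorem 2.1 (Moderately heavy tails).** *Let $\bar\pi$ be centered and $\kappa$-concave with $-c_1/d\le\kappa\le0$, and let its covariance matrix satisfy $\lambda_{\max}(\Sigma_d)\le\lambda_U$, where $c_1,\lambda_U$ are fixed. Suppose that $G(C\sqrt d)=\mathcal O(\sqrt d)$ and $H(C\sqrt d)=\mathcal O(1)$ for each fixed $C>0$. Take $R=c_R\sqrt d$ and $h=c_hd^{-1}$. If $\bar\pi_0$ is $M$-warm with $M$ bounded by a fixed polynomial in $d$, then*
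$$
n_{\rm mix}(\varepsilon,\bar\pi_0)=\mathcal O(d^2\log d).
$$

**Theorem 2.2 (Moderately heavy tails with curvature).** *If (C) also holds in Theorem 2.1, then $n_{\rm mix}(\varepsilon,\bar\pi_0)=\mathcal O(d\log d)$.*

These statements contain Theorems 2.1 and 2.2 and Remark 2.3 of [MFY].

### 2.2 Heavier-tailed targets

**Theorem 2.3 (Heavier tails).** *Let $\bar\pi$ be $\kappa$-concave with $\kappa\in[-1,0)$, and let the $2/3$-quantile of $|x|$ under $\bar\pi$ be $\mathcal O(\sqrt d)$. Fix $\beta\ge1/2$, and take $R=c_Rd^\beta$ and $h=c_hd^{-(\beta+1)}$. Suppose that $G(CR)=\mathcal O(d)$ and $H(CR)=\mathcal O(d)$ for each fixed $C>0$. If $\bar\pi_0$ is $M$-warm with $M=\mathcal O(1)$, then*
$$
n_{\rm mix}(\varepsilon,\bar\pi_0)=\mathcal O(d^3).
$$

**Theorem 2.4 (Heavier tails with curvature).** *If (C) also holds in Theorem 2.3, then $n_{\rm mix}(\varepsilon,\bar\pi_0)=\mathcal O(d^2)$.*

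Since $3\le2\beta+2$ and $2\le2\beta+1$, these statements contain Theorems 2.4 and 2.5 of [MFY]. All four theorems are proved together in Appendix A.1.

## 3 Stereographic and Sub-Cauchy projection samplers

### 3.1 Projection maps

In [MFY], both projections are given by $u\mapsto Rl_ou_{1:d}/(l_o-u_{d+1})$ on the unit sphere centered at $e_{d+1}$. We use the coordinates $\xi=u_{1:d}$ and $z=1-u_{d+1}$, and put $a=l_o-1\in[0,1]$. From now on, $u=(\xi,z)$ lies on the unit sphere $\mathbb S^d$ centered at the origin. The projection becomes
$$
F(\xi,z)=\frac{R(1+a)}{a+z}\,\xi,
$$
defined on the *bright side* $\{a+z>0\}$.

For a unit vector $e\in\mathbb R^d$, the point $(\sin\vartheta\,e,\cos\vartheta)$ is sent to $R(1+a)\frac{\sin\vartheta}{a+\cos\vartheta}\,e$. Thus $F$ is a diffeomorphism onto $\mathbb R^d$. Its singular values along the parallels and along the meridian are, respectively,
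$$
\frac{R(1+a)}{a+z}\quad(d-1\text{ times}),\qquad\frac{R(1+a)(1+az)}{(a+z)^2}.
$$
Both are at least $R$, because $1+az\ge a+z$. Therefore, with $\mathsf{dist}$ the geodesic distance,
$$
\mathsf{dist}(F^{-1}(x),F^{-1}(y))\le|x-y|/R.\tag{1}
$$
Multiplying the singular values gives the density of the transformed target:
$$
\pi(u)=\bar\pi(F(u))J(u),\qquad J(u)=R^d(1+a)^d\frac{1+az}{(a+z)^{d+1}}.\tag{2}
$$
We set $\pi=0$ off the bright side. Finally, $|\xi|^2=(1-z)(1+z)\ge(1-z)(a+z)$ gives
$$
\frac1{a+z}\le1+\frac{|F(u)|^2}{R^2}.\tag{3}
$$

### 3.2 Projection samplers

From $u$, both samplers draw $W\sim\mathcal N(0,h^2I_d)$ in the tangent space $u^\perp$ and propose $V=(u+W)/|u+W|$. We write $Q(u,w)$ for the density of $V$. A proposal on the bright side is accepted with probability $\min\{1,\pi(V)/\pi(u)\}$. SCPS returns any other proposal to the bright side by a stepping-out rule before the acceptance test.

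We need only two properties of the resulting kernel $T$. It leaves $\pi$ invariant [Yang et al., 2024; Grazzi et al., 2026, Proposition 2]. Also, by construction,
$$
T(u,dw)\ge\min\{1,\pi(w)/\pi(u)\}\,Q(u,w)\,dw.\tag{4}
$$
The Euclidean kernel $\bar T$ is the image of $T$ under $F$.

## 4 $\kappa$-concave distributions

For $\kappa<0$, the distribution $\bar\pi$ is *$\kappa$-concave* [Borell, 1974] if
$$
\bar\pi((1-t)A+tB)\ge\big((1-t)\bar\pi(A)^\kappa+t\bar\pi(B)^\kappa\big)^{1/\kappa}
$$
for all $t\in(0,1)$ and all compact sets $A,B$ of positive measure. For $\kappa=0$, the right side is the weighted geometric mean. The property is preserved by invertible linear maps, and it weakens as $\kappa$ decreases.

For large $d$, every target in Section 2 is therefore $(-1)$-concave. By inner regularity, for all sets $A,B,E$ with $\bar\pi(A),\bar\pi(B)>0$,
$$
(1-t)A+tB\subseteq E\quad\Longrightarrow\quad\frac1{\bar\pi(E)}\le\frac{1-t}{\bar\pi(A)}+\frac t{\bar\pi(B)}.\tag{5}
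$$

The imported tail estimate is the following.

**Theorem 4.1** (Adamczak et al. [2012], Corollary 8 of the arXiv version). *There is a universal $c>0$ with the following property. If $\nu>2$ and $Y$ is a centered $(-1/\nu)$-concave random vector in $\mathbb R^d$ with identity covariance, then for all $t>0$,*
$$
\mathbb P(|Y|\ge t\sqrt d)\le\big(c\max\{1,\nu/\sqrt d\}/t\big)^{\nu/2}.
$$

## 5 Overview of proof techniques

Let $K=\{x:|x|\le D\}$ and $\mu=\bar\pi(\,\cdot\mid K)$. The radius $D$ will be a fixed multiple of $\sqrt d$.

### 5.1 Mixing-time upper bound via variance decay

**Proposition 5.1 (Mixing bound).** *Let $\bar T$ be any Markov kernel leaving $\bar\pi$ invariant. Let $\delta>0$ and $\tau,\rho\in(0,1]$, and assume the following.*

- **(A1)** *Three-set inequality: if $A,B\subseteq K$ and $|x-y|>\delta$ for all $x\in A$, $y\in B$, then $\mu(K\setminus(A\cup B))\ge\tau\mu(A)\mu(B)$.*
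- **(A2)** *$(\delta,\rho)$-coupling: if $x,y\in K$ and $|x-y|\le\delta$, then some probability measure $\omega$ satisfies $\bar T(x,\cdot)\ge\rho\omega$ and $\bar T(y,\cdot)\ge\rho\omega$.*

*Then, for every $M$-warm $\bar\pi_0$ and every $n\ge0$,*
$$
\|\bar\pi_0\bar T^n-\bar\pi\|_{\rm TV}^2\le M\bar\pi(K^\complement)+M\exp(-n\rho\tau^2/2305).
$$

The tail probability only has to be small compared with $\varepsilon^2/M$. In [MFY], the excluded region is counted as part of the separating set, so its mass must also be small compared with the conductance. That requirement is the source of their restriction on $\beta$.

### 5.2 Main ingredients for the mixing bound

#### 5.2.1 Isoperimetry on a ball

**Lemma 5.2 (Three-set inequality).** *If $\bar\pi$ is $(-1)$-concave and $0<\delta<2D$, then (A1) holds with $\tau=\delta/(2D)$.*

The proof is in Appendix A.3.

#### 5.2.2 Sharper isoperimetry under the curvature condition

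**Lemma 5.3 (Radial three-set inequality).** *If $d\ge2$, $D\le bR$ and (C) holds, then (A1) holds for every $\delta>0$ with*
$$
\tau=\frac{\delta\sqrt{d-1}}{4(1+b)D}.
$$

The proof is in Appendix B.

#### 5.2.3 $(\delta,\rho)$-coupling

**Proposition 5.4 (Coupling for both samplers).** *Fix $b,\Lambda>0$. Put $b'=4(1+b^2)$ and*
$$
L=d+R\,G(b'R)+R^2H(b'R).
$$
*There are $\rho\in(0,1)$ and $d_0$, depending only on $b$ and $\Lambda$, such that (A2) holds with $\delta=\rho Rh$ whenever $d\ge d_0$, $D\le bR$ and $h^2dL\le\Lambda$.*

The proof is in Appendix A.4.

#### 5.2.4 Tail bounds

**Lemma 5.5 (Tail bounds).**

1. *In the setting of Theorem 2.1, there is a fixed $\ell$ such that $\bar\pi(|x|>\ell\sqrt d)\le e^{-\sqrt d}$ for all large $d$.*
2. *If $\bar\pi$ is $(-1)$-concave and $r$ is the $2/3$-quantile of $|x|$, then $\bar\pi(|x|>D)\le2r/D$ for all $D>r$.*

The proof is in Appendix A.5.

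## 6 Discussion and Future Directions

The argument uses nothing about the moves of the chain outside a ball, apart from invariance. The warm-start bounds thus follow from convexity of the target and local regularity of the projection. The fast return from the tails, which motivates these samplers, should become relevant for cold starts. We do not treat those here.

For Student's $t$ targets with fixed degrees of freedom $\nu>1$, Theorem 2.3 gives the exponent $3$, whereas [MFY] obtains any exponent above $3\nu/(\nu-1)$. Theorem 2.4 reaches the scale $\beta=1/2$ proposed in their discussion. It does not settle their conjectured $\mathcal O(d^2)$ bound for these targets, because $q(r)=(d+\nu)(R^2+r^2)/(\nu+r^2)$ is decreasing when $R^2>\nu$.

## A Proofs of Main Results

### A.1 Proof of the main mixing-time results

*Proof of Theorems 2.1–2.4.* Let $d$ be large.

**Choose the ball.** By Lemma 5.5, there is a fixed $\ell$ such that $D=\ell\sqrt d$ gives $M\bar\pi(K^\complement)\le\varepsilon^2/2$. We use part 1 in the first regime, where $M$ is polynomially bounded, and part 2 in the second, where $M=\mathcal O(1)$. Since $R\ge c_R\sqrt d$, we have $D\le bR$ with $b=\ell/c_R$.

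**Verify (A2).** In the first regime, $L=\mathcal O(d)$ and $h^2d=c_h^2d^{-1}$. In the second, $L=\mathcal O(d^{2\beta+1})$ and $h^2d=c_h^2d^{-(2\beta+1)}$. In both, $h^2dL=\mathcal O(1)$. Proposition 5.4 gives (A2) with a fixed $\rho$ and $\delta=\rho Rh$. Thus $\delta\asymp d^{-1/2}$ in the first regime and $\delta\asymp d^{-1}$ in the second.

**Verify (A1).** Lemma 5.2 gives $\tau\asymp d^{-1}$ and $\tau\asymp d^{-3/2}$ in the two regimes. Under (C), Lemma 5.3 improves these to $\tau\asymp d^{-1/2}$ and $\tau\asymp d^{-1}$.

**Apply Proposition 5.1.** We obtain
$$
n_{\rm mix}(\varepsilon,\bar\pi_0)\le\left\lceil\frac{2305}{\rho\tau^2}\log\frac{2M}{\varepsilon^2}\right\rceil.
$$
The logarithm is $\mathcal O(\log d)$ in the first regime and $\mathcal O(1)$ in the second. All four bounds follow. ∎

### A.2 Proof of the mixing bound

*Proof of Proposition 5.1.* For $\varphi:\mathbb R^d\to[0,1]$, define
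$$
g=\bar T\varphi,\qquad\sigma=\sqrt{(\bar T(\varphi^2)-g^2)/\rho},\qquad I(x)=[g(x)-\sigma(x),\,g(x)+\sigma(x)].
$$
If $x,y,\omega$ are as in (A2), then
$$
|\omega(\varphi)-g(x)|^2\le\int(\varphi-g(x))^2\,d\omega\le\sigma(x)^2,
$$
and likewise at $y$. Hence $I(x)$ and $I(y)$ intersect.

For $t\in\mathbb R$, partition $K$ into $A_t$, $B_t$ and $S_t$, according to whether $I(x)$ lies strictly above $t$, lies strictly below $t$, or contains $t$. We have just shown that (A1) applies to $A_t,B_t$. If $x,y\in K$ and $g(x)>t\ge g(y)$, then either $(x,y)\in A_t\times B_t$ or one of $x,y$ lies in $S_t$. Thus
$$
\mu(g>t)\,\mu(g\le t)\le\mu(A_t)\mu(B_t)+2\mu(S_t)\le3\mu(S_t)/\tau.
$$

Let $m\in[0,1]$ be a median of $g$ under $\mu$. Then $6\mu(S_t)/\tau$ bounds $\mu(g>t)$ when $t\ge m$, and bounds $\mu(g\le t)$ when $t<m$. Multiply by $2|t-m|$ and integrate in $t$. With norms taken in $L^2(\mu)$, this gives
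$$
\|g-m\|^2\le\frac6\tau\int\!\!\int_{I(x)}2|t-m|\,dt\,\mu(dx)\le\frac{24}\tau\,\|\sigma\|\,\big(\|g-m\|+\|\sigma\|\big).
$$
It follows that $\|g-m\|\le48\|\sigma\|/\tau$, since this is trivial when $\|g-m\|\le\|\sigma\|$.

By invariance, $\rho\,\bar\pi(\sigma^2)=\operatorname{Var}_{\bar\pi}\varphi-\operatorname{Var}_{\bar\pi}g$. Put $N=48^2/(\rho\tau^2)$ and $p=\bar\pi(K^\complement)$. Since $|g-m|\le1$,
$$
\operatorname{Var}_{\bar\pi}g\le\bar\pi(K)\|g-m\|^2+p\le N\big(\operatorname{Var}_{\bar\pi}\varphi-\operatorname{Var}_{\bar\pi}g\big)+p.
$$
For a set $E$, the numbers $v_n=\operatorname{Var}_{\bar\pi}(\bar T^n\mathbf 1_E)$ therefore satisfy $v_{n+1}-p\le\frac N{N+1}(v_n-p)$. Hence $v_n\le p+e^{-n/(N+1)}$, where $N+1\le2305/(\rho\tau^2)$. Finally,
$$
|\bar\pi_0\bar T^n(E)-\bar\pi(E)|^2\le\int\big(\bar T^n\mathbf 1_E-\bar\pi(E)\big)^2d\bar\pi_0\le Mv_n.\qquad∎
$$

### A.3 Proof of the isoperimetric inequality

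*Proof of Lemma 5.2.* We may assume $\mu(A)>0$. Every point of $(1-\tau)A+\tau K$ lies in $K$ and is within $2D\tau=\delta$ of a point of $A$. This set is therefore contained in $K\setminus B$. By (5),
$$
\mu(K\setminus B)\ge\Big(\frac{1-\tau}{\mu(A)}+\tau\Big)^{-1}=\frac{\mu(A)}{1-\tau(1-\mu(A))}\ge\mu(A)+\tau\mu(A)\mu(B).
$$
Subtract $\mu(A)$. ∎

### A.4 Proof of the coupling result

*Proof of Proposition 5.4.* Set
$$
\eta=\frac1{2(1+b^2)},\qquad\rho=\frac18e^{-32\Lambda/\eta^4},\qquad d_0=\frac{4\Lambda}{\eta^2}.
$$
Since $L\ge d\ge d_0$, we have $2h\sqrt d\le\eta$. In particular, $h^2(d+1)\le1$.

Let $x,y\in K$ be distinct with $|x-y|\le\rho Rh$. Put $u=F^{-1}(x)$ and $v=F^{-1}(y)$, labeled so that $\pi(u)\ge\pi(v)$. By (1), $\theta:=\mathsf{dist}(u,v)\le\rho h$. By (3), $a+z\ge2\eta$ at $u$.

**Acceptance probability.** Consider a unit-speed great-circle arc $(\xi(t),z(t))$ in $\{a+z\ge\eta\}$. The first two derivatives of $\xi$ and $z$ have norm at most $1$, and $1+az\ge\eta$. Along the arc, the quotient rule gives
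$$
|F|\le\frac{2R}\eta=b'R,\qquad|F'|\le\frac{4R}{\eta^2},\qquad|F''|\le\frac{12R}{\eta^3},\qquad|(\log J)''|\le\frac{2(d+2)}{\eta^2}.
$$
By (2) and the chain rule,
$$
|(\log\pi)''|\le H(b'R)|F'|^2+G(b'R)|F''|+|(\log J)''|\le16L/\eta^4.\tag{6}
$$

The proposal $V$ is reached from $u$ along an arc with initial direction $W/|W|$ and length $\arctan|W|\le|W|$. By symmetry and Markov's inequality, the event
$$
\langle\nabla\log\pi(u),W\rangle\ge0,\qquad|W|^2\le4h^2d
$$
has probability at least $\frac12-\frac14$. On this event, the arc has length at most $\eta$, so it stays in $\{a+z\ge\eta\}$. Taylor's formula and (6) then give $\log\pi(V)-\log\pi(u)\ge-32\Lambda/\eta^4$. With $\alpha(w)=\min\{1,\pi(w)/\pi(u)\}$, we conclude that
$$
\int\alpha(w)Q(u,w)\,dw\ge2\rho.\tag{7}
$$

**Overlap of the proposals.** In coordinates where $u$ is the pole $z=1$, the map $V\mapsto W$ is $F$ with $a=0$ and $R=1$. By the formula for $J$, writing $s=\langle u,w\rangle$,
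$$
Q(u,w)\propto s^{-(d+1)}e^{-1/(2h^2s^2)}\,\mathbf 1_{\{s>0\}}.
$$
This is non-decreasing in $s\in[-1,1]$, because $h^2(d+1)\le1$. Thus $Q(u,\cdot)\le Q(v,\cdot)$ on the hemisphere of points nearer to $v$. The reflection exchanging $u$ and $v$ gives
$$
\int\min\{Q(u,w),Q(v,w)\}\,dw=2\,\mathbb P\big(\langle u+W,v-u\rangle>0\big)=2\,\mathbb P\big(\langle W,v\rangle>1-\cos\theta\big).
$$
Here $\langle W,v\rangle\sim\mathcal N(0,h^2\sin^2\theta)$. With $Z$ standard normal, the last expression equals
$$
1-\mathbb P\big(|Z|\le\tan(\theta/2)/h\big)\ge1-\theta/h\ge1-\rho.\tag{8}
$$

**Overlap of the kernels.** By (4) and $\pi(u)\ge\pi(v)$, both $T(u,\cdot)$ and $T(v,\cdot)$ dominate the measure
$$
\alpha(w)\min\{Q(u,w),Q(v,w)\}\,dw.
$$
By (7), (8) and $\alpha\le1$, its mass is at least $2\rho-\rho=\rho$. Its normalized image under $F$ is the required $\omega$. ∎

### A.5 Proof of the tail bounds

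*Proof of Lemma 5.5.* For part 1, let $X\sim\bar\pi$ and $Y=\Sigma_d^{-1/2}X$. For large $d$, we have $\kappa\ge-1/(2\sqrt d)$. Theorem 4.1 with $\nu=2\sqrt d$ and $t=2ec$ gives $\mathbb P(|Y|\ge2ec\sqrt d)\le e^{-\sqrt d}$. Take $\ell=2ec\sqrt{\lambda_U}$.

Part 2 is the argument of Borell [1974]. Put $t=(D-r)/(D+r)$, so that $(1-t)D-tr=r$. Then
$$
(1-t)\{|x|>D\}+t\{|x|\le r\}\subseteq\{|x|>r\}.
$$
By (5), $3\le(1-t)/\bar\pi(|x|>D)+3/2$. Hence $\bar\pi(|x|>D)\le1-t\le2r/D$. ∎

## B Isoperimetry for Radial Targets

We separate radius and direction, as in Bobkov [2003] and Huet [2011]. The direction is handled by the rotation argument of Maurey and Pisier [Pisier, 1986].

*Proof of Lemma 5.3.* Put $\lambda=(d-1)/((1+b)^2D^2)$. Let $X=Y\Theta$ and $X'=Y'\Theta'$ be independent samples from $\mu$, written in polar coordinates. The directions are uniform and independent of the radii. The radii have density $p(s)\propto s^{d-1}e^{-f(s)}$ on $(0,D]$.

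Let $\varphi$ be Lipschitz. By Rademacher's and Fubini's theorems, the chain rule holds almost everywhere along almost all of the rays and circles used below.

**The radius.** We have
$$
-(\log p)'(s)=\frac{s\,k(s)}{R^2+s^2},\qquad k(s)=q(s)-(d-1)\Big(1+\frac{R^2}{s^2}\Big).
$$
Fix $r\in(0,D)$. Let $s$ range over $(r,D]$ if $k(r)\ge0$, and over $(0,r)$ otherwise. Since $q$ is non-decreasing, $k(s)$ has the sign of $s-r$, and $|k(s)|\ge(d-1)R^2|r^{-2}-s^{-2}|$. Therefore
$$
|(\log p)'(s)|\ge\frac{(d-1)R^2}{R^2+s^2}\cdot\frac{r+s}{r^2s}\,|s-r|\ge\lambda|s-r|.
$$
So $p(s)\le p(r)e^{-\lambda(s-r)^2/2}$ on this side of $r$. Integrating over that side gives
$$
\mathbb P(Y<r)\,\mathbb P(Y>r)\le2p(r)/\sqrt\lambda.
$$
The point $r$ thus lies between $Y$ and $Y'$ with probability at most $4p(r)/\sqrt\lambda$. Integration along the ray through $\Theta'$ yields
$$
\mathbb E|\varphi(Y\Theta')-\varphi(Y'\Theta')|\le\frac4{\sqrt\lambda}\int_0^D\mathbb E|\nabla\varphi(r\Theta')|\,p(r)\,dr=\frac4{\sqrt\lambda}\,\mu(|\nabla\varphi|).\tag{9}
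$$

**The direction.** The shorter great-circle arc from $\Theta$ to $\Theta'$ has length less than $4$. Parametrize the circle as $\Theta_t=\cos t\,\Theta+\sin t\,U$, where $(\Theta,U)$ is a uniformly distributed orthonormal pair. For each $t$, the pair $(\Theta_t,\dot\Theta_t)$ has the same law as $(\Theta,U)$. Given $Y\Theta_t$, the vector $\dot\Theta_t$ is therefore uniform on the unit sphere of a $(d-1)$-dimensional space. By the Cauchy–Schwarz inequality,
$$
\mathbb E|\varphi(Y\Theta)-\varphi(Y\Theta')|\le D\int_0^4\mathbb E|\langle\nabla\varphi(Y\Theta_t),\dot\Theta_t\rangle|\,dt\le\frac{4D}{\sqrt{d-1}}\,\mu(|\nabla\varphi|)\le\frac4{\sqrt\lambda}\,\mu(|\nabla\varphi|).\tag{10}
$$

**Conclusion.** For nonempty $A,B$ as in (A1), take $\varphi(x)=\min\{1,\inf_{y\in A}|x-y|/\delta\}$. This function is $\delta^{-1}$-Lipschitz. It takes its minimum $0$ on $A$ and its maximum $1$ on $B$, so its gradient vanishes on $A\cup B$ wherever it exists. Adding (9) and (10), we obtain
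$$
2\mu(A)\mu(B)\le\mathbb E|\varphi(X)-\varphi(X')|\le\frac8{\delta\sqrt\lambda}\,\mu(K\setminus(A\cup B)).
$$
This is (A1) with $\tau=\delta\sqrt\lambda/4$. ∎
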